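# Maximum complexity principle and thermal channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faist and Khatri proposed to model a complex many-body evolution by the thermal channel, the channel of maximal entropy compatible with given constraints. We derive this model from circuit complexity. Our main tool is a synthesis theorem. On a product input with local eigenvalues bounded below, any isometry on $n$ sites of bounded dimension can be reproduced with constant fidelity by $\exp(\sum_i S_i+\delta n)$ gates. Here $S_i$ is the entropy exchange of the $i$-th single-site channel, $\delta>0$ is fixed, and $n$ is large. We use it to find the exact complexity exponent of the most complex dynamics whose site-averaged channel obeys given convex constraints on a full-rank i.i.d. input. Every dynamics attaining this exponent acts asymptotically as a tensor power of one channel on almost every bounded set of sites. That channel maximizes the entropy for the given input, subject to the constraints and to the second law for the available bath. The second condition changes the answer in a basic example. A single sequence of isometries is maximally complex on all admissible inputs at once. In a closed system it can be chosen unitary, without ancillas, if the maximally mixed input is excluded. We also prove a counting form of canonical typicality and extend the principle to local constraints on lattices. With a sufficiently large bath, we identify the channel entropy as the exponent of the number of gates per input and bath dimension.

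## I. Introduction

Take many copies of a quantum system and fix the energy per copy. There are two ways to arrive at the Gibbs state of one copy. One can maximize the entropy, or one can pick a generic pure state in the energy shell and discard the other copies [4, 5]. The second route explains the first, because entropy appears in the answer without being put into the question.

Faist and Khatri [1, 2] carried the first route over to channels (see also [3]). Their *thermal channel* maximizes the channel entropy subject to linear constraints. It is meant to describe what a macroscopic observer sees of a complex unitary evolution [2]. They support it with a microcanonical construction on $n$ copies. However, their microcanonical channel is noisy, and it is itself defined by maximizing the channel entropy. They point out this drawback, and they leave open both an entropy-free derivation and a channel version of canonical typicality [1, Sec. VIII].

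We take the word "complex" literally. Among all isometric evolutions of $n$ sites that obey the constraints, we consider those that need the most gates to imitate. This definition involves no entropy, no probability measure and no microcanonical subspace. We prove that these evolutions are locally thermal, with a correction when the bath is too small to absorb the required entropy.

Two things make the problem harder than for states. First, isometries do not form a linear space, and this restriction is the source of the correction. Second, preparing the output of an isometry on a purified input is different from implementing the isometry, since a circuit cannot touch the reference. The argument needs a gate count with exactly the right exponent.

The closest earlier results are the following. The channel entropy has operational meanings in channel merging [6] and channel discrimination [7]. Entanglement and entropy are known to give lower bounds on complexity [8, 9]. A thermodynamic role for complexity was conjectured in [10], and complexity growth has been proved for particular evolutions [11, 12]. We need an upper bound valid for every isometry. Generic synthesis costs about the product of the input and output dimensions [13]. Alternatively, one can compress the purified output [14], prepare it, and run an Uhlmann transformation algorithm [15]. This multiplies the preparation cost by a query count that is exponential in $n$. Neither method gives the right exponent in general.

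### A. Overview of the main results

Precise definitions follow in Secs. II and IV.

***Local entropies bound complexity.*** Apply an isometry $V$ to a purified product input. Let $\rho_i$ be the joint state of the $i$-th output and the $i$-th reference.

**Theorem I (simplified).** *Suppose the local dimensions are bounded and the local input eigenvalues are bounded below. For each $\delta>0$ and large $n$, some circuit with $\exp(\sum_iS(\rho_i)+\delta n)$ gates reproduces $V$ on this input, with fidelity bounded below independently of $n$.*

See Theorem 2.

***Maximum complexity principle.*** Let $\mathscr C$ be a compact convex set of channels. Allow a bath of dimension $e^{nr+o(n)}$, and fix a full-rank input $\sigma^{\otimes n}$. Let $\mathcal T_r^\sigma$ maximize $S(\mathcal N(\sigma_{AR}))$ over the channels $\mathcal N\in\mathscr C$ with $S(\mathcal N(\sigma))+r\ge S(\sigma)$, assuming that there are any.

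**Theorem II (informal).** *Among dynamics whose site-averaged channel approaches $\mathscr C$, the largest complexity at nonvanishing fidelity is*
$$\exp\big(n[r+S(\mathcal T_r^\sigma(\sigma_{AR}))]+o(n)\big).$$
*Every dynamics that is this hard at all fixed fidelities acts as $(\mathcal T_r^\sigma)^{\otimes k}$ on almost every set of $k$ sites, for each fixed $k$.*

See Theorems 3 and 4. The constraints are imposed only on expectation values. Sharp statistics on the given input, which are a postulate in [1], follow as a consequence.

***Consequences.*** Almost all members of a nearly largest family of distinguishable constrained dynamics are locally thermal (Theorem 6). For $r>2\log d_A$, the channel entropy, including its minimization over inputs, is a complexity exponent (Theorem 7). The principle extends to interacting constraints on a lattice, for a fixed i.i.d. input (Theorem 8).

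***Methods.*** The upper bound combines Campbell's random product formula [16, 17], polar decomposition by phase estimation [18], and an inequality in the style of Barnum and Knill [19]. The new step writes any operator dominated by a product state as an average of tensor products. After projections are inserted, the variance of this average gives the optimal exponent. The lower bound uses random combinations of Kraus operators, as in entanglement of assistance [20], and circuit counting [21]. We estimate the input on a few copies, as in [1], and truncate with entropy projectors, as in [22].

## II. Preliminaries

### A. Quantum states, channels and entropy measures

All systems are finite dimensional, logarithms are natural, and $\pi$ denotes a maximally mixed state. Let $R\simeq A$ and $|\Phi\rangle=\sum_j|j\rangle_A|j\rangle_R$. For $X:A\to B$ write $|X\rangle\!\rangle=(X\otimes\mathbb 1)|\Phi\rangle$. The marginals of this vector are $XX^\dagger$ on $B$ and $(X^\dagger X)^t$ on $R$, and
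$$(L\otimes M)|X\rangle\!\rangle=|LXM^t\rangle\!\rangle .$$
A state $\sigma$ on $A$ has the purification $\sigma_{AR}=|\sigma^{1/2}\rangle\!\rangle\langle\!\langle\sigma^{1/2}|$.

The entropy exchange of a channel $\mathcal N$ is $S(\mathcal N(\sigma_{AR}))$. Following [1, 6], set
$$S_\sigma(\mathcal N)=S(\mathcal N(\sigma_{AR}))-S(\sigma),\qquad S(\mathcal N)=\min_\sigma S_\sigma(\mathcal N).$$

Throughout, $\mathscr C$ is a nonempty compact convex set of channels $A\to B$. The constraints $\operatorname{tr}[C^j\mathcal N(\Phi)]=q_j$ of [1] define such a set. A *thermal channel* maximizes $S$ over $\mathscr C$, and a *thermal channel with respect to $\sigma$* maximizes $S_\sigma$. The function $S_\sigma(\mathcal N)$ is continuous, concave in $\mathcal N$ and convex in $\sigma$, so [1, Sec. III B]
$$\max_{\mathcal N\in\mathscr C}S(\mathcal N)=\min_\sigma\max_{\mathcal N\in\mathscr C}S_\sigma(\mathcal N).\tag{1}$$

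### B. Circuit complexity

Each site is encoded in qubits. A circuit uses arbitrary two-qubit gates on arbitrary pairs and any number of ancillas in $|0\rangle$. It discards everything except its output. We do not charge for finding the circuit.

If a circuit $\mathcal W$ has Kraus operators $W_j$, its fidelity with an isometry $V$ on the input $\sigma$ is
$$F_\sigma(\mathcal W,V)=\langle\!\langle V\sigma^{1/2}|\,\mathcal W(\sigma_{AR})\,|V\sigma^{1/2}\rangle\!\rangle=\sum_j|\operatorname{tr}(\sigma V^\dagger W_j)|^2 .\tag{2}$$
The *complexity* $C_f(V;\sigma)$ is the least $g\ge1$ such that a circuit with at most $g$ gates has $F_\sigma\ge f$.

An operator $W$ has *cost* $g$ if its matrix elements are those of a circuit with at most $g$ gates whose ancillas are prepared and postselected in $|0\rangle$. By (2), that circuit has fidelity at least $|\operatorname{tr}(\sigma V^\dagger W)|^2$, with no postselection.

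Discretizing each gate gives the following standard fact.

**(Net)** For $O(n)$ input and output qubits and $1\le g\le e^{O(n)}$, the circuits with at most $g$ gates have an $e^{-n^2}$-net in diamond norm of size $\exp(g\operatorname{poly}(n))$.

## III. Circuit complexity from local entropies

In this section $V:\bigotimes_{i=1}^nA_i\to\bigotimes_{i=1}^nB_i$ is an isometry, and all local dimensions are at most $d$. Sites with one-dimensional input are allowed. We first state a synthesis result that holds for correlated inputs too.

**Proposition 1 (Synthesis from a dominating product state).** *Let $\sigma$ be an input state whose eigenvalues outside $[e^{-\Delta}/M,\,e^{\Delta}/M]$ sum to at most $\epsilon^2$, where $M>0$, $\Delta\ge0$ and $0<\epsilon\le1/2$. Let $X$ satisfy*
$$\|X\|_2\le1,\qquad |X\rangle\!\rangle\langle\!\langle X|\le K\theta,$$
*where $K\ge1$ and $\theta=\bigotimes_i\theta_i$ is a product state on $\bigotimes_iB_iR_i$. Then there is an operator $W$ of cost $K\,e^{O(\Delta+\sqrt n)}\epsilon^{-O(1)}$ with*
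$$|\langle\!\langle W\sigma^{1/2}|X\rangle\!\rangle|\ \ge\ |\langle\!\langle V\sigma^{1/2}|X\rangle\!\rangle|^2-O(\epsilon).$$
*The implied constants depend only on $d$.*

The proof is in Appendix A. What matters is that the cost is linear in $K$.

**Theorem 2 (Local entropies bound complexity).** *For all $d$, $y>0$ and $\delta>0$ there are $f>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\sigma=\bigotimes_i\sigma_i$ with $\sigma_i\ge y\mathbb 1$. Let $\rho_i$ be the marginal of $|V\sigma^{1/2}\rangle\!\rangle$ on $B_iR_i$. Then*
$$\log C_f(V;\sigma)\le\sum_{i=1}^nS(\rho_i)+\delta n .$$

*Proof.* Write $v=|V\sigma^{1/2}\rangle\!\rangle$ and $s=\frac1n\sum_iS(\rho_i)\le2\log d$. Choose $\gamma$ with $-\log(1-\gamma)=\delta/4$, and set
$$\theta_i=(1-\gamma)\rho_i+\gamma\pi,\qquad \bar h=-\frac1n\sum_i\log\theta_i .$$
Then $0\le\bar h\le b:=\log(d^2/\gamma)$ and $\langle v|\bar h|v\rangle\le s+\delta/4$. By Markov's inequality, $v$ has weight at least $p:=\delta/(8\log d+2\delta)$ on the spectral subspace $\bar h\le s+\delta/2$.

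Let $\chi$ equal $1$ below $s+\delta/2$, vanish above $s+3\delta/4$, and be linear in between. Define $|X\rangle\!\rangle=\chi(\bar h)v$. Then $\langle v|X\rangle\!\rangle\ge p$. Since $\theta=e^{-n\bar h}$, the hypothesis on $X$ in Proposition 1 holds with $K=e^{n(s+3\delta/4)}$.

By Chebyshev's inequality, the hypothesis on $\sigma$ holds with $M=e^{S(\sigma)}$ and $\Delta=\sqrt n\log(1/y)/\epsilon$. Take $\epsilon$ to be a small constant multiple of $p^2$. We obtain $W$ of cost $Ke^{O(\sqrt n)}$ with
$$|\langle\!\langle W\sigma^{1/2}|\chi(\bar h)|v\rangle|\ge p^2/2 .$$

It remains to remove the filter $\chi(\bar h)$. Since $\chi$ is $(4/\delta)$-Lipschitz, a Bernstein polynomial $q$ approximates it within $p^2/4$ on $[0,b]$. The degree and coefficients of $q$ are bounded in terms of $d$ and $\delta$. Thus
$$|\langle v|q(\bar h)|W\sigma^{1/2}\rangle\!\rangle|\ge p^2/4.\tag{3}$$
For operators $L$ on $B_i$ and $L'$ on $R_i$, we have
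$$(L\otimes L')|W\sigma^{1/2}\rangle\!\rangle=|LW(\sigma_i^{1/2}L'^{\,t}\sigma_i^{-1/2})\sigma^{1/2}\rangle\!\rangle .$$
Expand the factors on both sides of $W$ in Weyl unitaries. This writes $\bar h|W\sigma^{1/2}\rangle\!\rangle$ as a linear combination of vectors $|uWu'\sigma^{1/2}\rangle\!\rangle$ with single-site unitaries $u,u'$. Because $\bar h$ is an average over sites, the absolute values of the coefficients have a sum bounded in terms of $d,y,\delta$.

Iterating gives
$$q(\bar h)|W\sigma^{1/2}\rangle\!\rangle=\sum_\beta c_\beta|u_\beta Wu'_\beta\sigma^{1/2}\rangle\!\rangle,\qquad\sum_\beta|c_\beta|\le c(d,y,\delta),$$
where $u_\beta,u'_\beta$ are products of boundedly many single-site unitaries. By (3), one term has overlap at least $p^2/(4c)$ with $v$. Its cost is $Ke^{O(\sqrt n)}\le e^{n(s+\delta)}$ for large $n$. We take $f=p^4/(4c)^2$. ∎

## IV. Complexity derivation of the thermal channel

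### A. Definition of constrained dynamics

Fix a *bath rate* $r\ge0$ with $r+\log d_B\ge\log d_A$. A *dynamics* is a sequence of isometries
$$V_n:A^{\otimes n}\to B^{\otimes n}\otimes E_n,\qquad\log\dim E_n=nr+o(n),$$
where $E_n$ is a register of qubits. The inequality on $r$ is necessary for such a sequence to exist. A *closed system* has $B=A$ and $r=0$.

Let $\sigma$ be a full-rank state on $A$, and write $\sigma_n=\sigma^{\otimes n}$. For a set $I$ of sites, the *local channel* $\mathcal N_I^\sigma$ feeds $\sigma$ into all other sites, applies $V_n$, and keeps $B_I$. The marginal of $|V_n\sigma_n^{1/2}\rangle\!\rangle$ on $B_IR_I$ is $\rho_I=\mathcal N_I^\sigma(\sigma_{AR}^{\otimes I})$.

The dynamics *obeys the constraints on $\sigma$* if the distance from $\bar{\mathcal N}_n=\frac1n\sum_i\mathcal N^\sigma_{\{i\}}$ to $\mathscr C$ tends to zero. Its *complexity exponent* is
$$\kappa(\sigma)=\inf_{0<f<1}\ \liminf_{n\to\infty}\frac1n\log C_f(V_n;\sigma_n).$$
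This measures the number of gates needed to reach any nonvanishing fidelity. None of these definitions refers to an entropy.

To state the answer, let
$$\mathscr C_r(\sigma)=\{\mathcal N\in\mathscr C:\ S(\mathcal N(\sigma))+r\ge S(\sigma)\}.$$
Call $\sigma$ *admissible* if it has full rank and $\mathscr C_r(\sigma)$ is nonempty. This set is compact and convex, and $\mathcal N\mapsto\mathcal N(\sigma_{AR})$ is injective. By strict concavity of the entropy, $S_\sigma$ has a unique maximizer $\mathcal T_r^\sigma$ on it. Put
$$\rho_*=\mathcal T_r^\sigma(\sigma_{AR}),\qquad\kappa_{\max}(\sigma)=r+S(\rho_*).$$
The channel $\mathcal T_r^\sigma$ is the thermal channel with respect to $\sigma$ whenever the latter lies in $\mathscr C_r(\sigma)$. This is always so for $r\ge\log d_A$.

### B. Maximally complex dynamics is locally thermal

With $I$ a uniformly random set of $k$ sites, define
$$\operatorname{dev}_k(V_n)=\mathbb E_I\|\rho_I-\rho_*^{\otimes k}\|_1^2 .$$
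This also controls the diamond distance, since
$$\|\mathcal N^\sigma_I-(\mathcal T_r^\sigma)^{\otimes k}\|_\diamond\le\lambda_{\min}(\sigma)^{-k}\|\rho_I-\rho_*^{\otimes k}\|_1 .$$

**Theorem 3 (Maximum complexity principle).** *Suppose a dynamics obeys the constraints on a full-rank state $\sigma$. Then $\sigma$ is admissible, and the following hold.*

*(a) For every $k\ge1$ and $\delta>0$ there is $f>0$, independent of the dynamics, such that*
$$\limsup_{n\to\infty}\Big[\frac1n\log C_f(V_n;\sigma_n)+\frac{\operatorname{dev}_k(V_n)}{2k}\Big]\le\kappa_{\max}(\sigma)+\delta.\tag{4}$$
*In particular, $\kappa(\sigma)\le\kappa_{\max}(\sigma)$ and*
$$\limsup_{n\to\infty}\operatorname{dev}_k(V_n)\le2k\,[\kappa_{\max}(\sigma)-\kappa(\sigma)] .$$

*(b) Suppose $\kappa(\sigma)=\kappa_{\max}(\sigma)$. Then $\operatorname{dev}_k(V_n)\to0$ for every $k$, and the site average of any fixed observable on $BR$ has vanishing variance. Moreover, $\frac1n\log C_f(V_n;\sigma_n)\to\kappa_{\max}(\sigma)$ for every $f\in(0,1)$.*

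*Proof.* Isometries preserve entropy. Subadditivity and concavity therefore give
$$nS(\sigma)\le nS(\bar{\mathcal N}_n(\sigma))+\log\dim E_n .$$
So every limit point of $\bar{\mathcal N}_n$ lies in $\mathscr C_r(\sigma)$, and $\sigma$ is admissible.

Next let $\bar\rho=\mathcal N(\sigma_{AR})$ with $\mathcal N\in\mathscr C_r(\sigma)$, and put $\rho_t=(1-t)\rho_*+t\bar\rho$. Optimality and nonnegativity of the relative entropy give
$$S(\rho_*)\ge S(\rho_t)\ge(1-t)S(\rho_*)-t\operatorname{tr}\bar\rho\log\rho_t .$$
Letting $t\to0$ shows that $\operatorname{supp}\bar\rho\subseteq\operatorname{supp}\rho_*$ and
$$-\operatorname{tr}\bar\rho\log\rho_*\le S(\rho_*).\tag{5}$$

(a) For each $n$, choose $\lfloor n/k\rfloor$ disjoint $k$-sets on which $\|\rho_I-\rho_*^{\otimes k}\|_1^2$ averages to at least $\operatorname{dev}_k(V_n)$. A random choice achieves this in expectation. Apply Theorem 2, treating these sets, the leftover sites and the bath qubits as sites. For large $n$ there are at most $(2+2r)n$ of them. For a suitable $f$ we get
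$$\log C_f(V_n;\sigma_n)\le nr+\sum_IS(\rho_I)+\delta n+o(n).\tag{6}$$

Every subsequence has a further subsequence along which the empirical distribution of the chosen $\rho_I$ converges weakly to a measure $\nu$. Let $\bar\rho$ be the single-site marginal averaged over $\nu$ and over the $k$ positions. It comes from a limit point of $\bar{\mathcal N}_n$, so (5) applies. Pinsker's inequality gives
$$\int\Big[S(\rho)+\tfrac12\|\rho-\rho_*^{\otimes k}\|_1^2\Big]d\nu\le\int\big[S(\rho)+D(\rho\|\rho_*^{\otimes k})\big]d\nu=-k\operatorname{tr}\bar\rho\log\rho_*\le kS(\rho_*).$$
The first integrand is continuous. Together with (6), this proves (4). The remaining claims follow on letting $\delta\to0$.

(b) The first claim follows from (a). The variance claim follows from its cases $k=1,2$. Given $\delta>0$, take
$$\theta=((1-\gamma)\rho_*+\gamma\pi)^{\otimes n}\otimes\pi_{E_n},\qquad-\log(1-\gamma)=\delta/2 .$$
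Let $K=e^{n(\kappa_{\max}+\delta)}$. Let $|X\rangle\!\rangle$ be the projection of $v=|V_n\sigma_n^{1/2}\rangle\!\rangle$ onto the spectral subspace $\theta\ge1/K$. The observable $-\frac1n\log\theta$ has mean at most $\kappa_{\max}+\delta/2+o(1)$ and vanishing variance. Hence $\||X\rangle\!\rangle-v\|\to0$.

Proposition 1, with fixed $\epsilon$ and $\Delta=O(\sqrt n)$, now gives fidelity $1-O(\epsilon)-o(1)$ with $Ke^{O(\sqrt n)}$ gates. Both $\epsilon$ and $\delta$ are arbitrary. The matching lower bound is the assumption $\kappa=\kappa_{\max}$. ∎

### C. Existence of maximally complex dynamics

**Theorem 4 (One dynamics for all inputs).** *There is a single dynamics that, for every admissible $\sigma$, obeys the constraints on $\sigma$ and has $\kappa(\sigma)=\kappa_{\max}(\sigma)$.*

The proof is in Appendix B. In a closed system, the construction uses $o(n)$ clean ancillas. Away from the maximally mixed state, the system can supply these itself.

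**Corollary 5 (Unitary dynamics without ancillas).** *Let $B=A$ and $r=0$. There are unitaries $U_n$ on $A^{\otimes n}$ for which the conclusion of Theorem 4 holds for every admissible $\sigma\ne\pi$.*

This is also proved in Appendix B. The exception cannot be dropped. At $\sigma=\pi$, the local channels of a unitary are factorizable. Factorizable channels form a closed convex set, and for $d_A\ge3$ some unital channel $\mathcal N$ lies outside it [23]. For $\mathscr C=\{\mathcal N\}$, the state $\pi$ is admissible, but no sequence of unitaries obeys the constraints on it.

### D. Canonical typicality

We count dynamics at the resolution of a single experiment. Fix an admissible $\sigma$. A *distinguishable family* is a sequence of finite sets $\mathfrak F_n$ of isometries $A^{\otimes n}\to B^{\otimes n}\otimes E_n$, with bath rate $r$, such that:

- the members obey the constraints on $\sigma$ uniformly;
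- $|\operatorname{tr}(\sigma_nV^\dagger V')|\to0$ uniformly over distinct members $V,V'$.

**Theorem 6 (Boltzmann formula and canonical typicality).** *Suppose $\kappa_{\max}=\kappa_{\max}(\sigma)>0$.*

*(a) Every distinguishable family has $\log|\mathfrak F_n|\le e^{n\kappa_{\max}+o(n)}$, and some family has $\log|\mathfrak F_n|=e^{n\kappa_{\max}+o(n)}$.*

*(b) In every family of the latter size, and for all fixed $k\ge1$ and $\beta>0$, the fraction of members with $\operatorname{dev}_k>\beta$ is at most $\exp(-e^{n\kappa_{\max}-o(n)})$.*

*Proof.* Fix $f>0$. For large $n$, all overlaps are at most $f/4$. Suppose a state $\omega$ has $\langle v|\omega|v\rangle\ge f/2$ for $N$ of the vectors $v=|V\sigma_n^{1/2}\rangle\!\rangle$. Bounding their Gram matrix gives
$$Nf/2\le\Big\|\sum_v|v\rangle\langle v|\Big\|\le1+Nf/4,$$
so $N\le4/f$. By (Net), at most $\exp(g\operatorname{poly}(n))$ members have $C_f\le g$.

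Inequality (4) holds uniformly over the family, because it applies to the sequence of worst members. For every $\delta>0$, a suitable $f$ and large $n$, all members therefore have $C_f\le e^{n(\kappa_{\max}+\delta)}$. This proves the upper bound in (a).

In the same way, members with $\operatorname{dev}_k>\beta$ have $C_f\le e^{n(\kappa_{\max}-\beta/(4k))}$. Counting them and dividing by $|\mathfrak F_n|$ proves (b). A family attaining the bound in (a) is constructed in Appendix B. ∎

## V. The channel entropy as a complexity exponent

The channel entropy includes a minimization over inputs. It appears when we ask for the input subspace on which a dynamics is easiest to imitate, relative to its size. Minimizing over all nonzero projectors $\Pi$ on $A^{\otimes n}$, define
$$\kappa_*=\inf_{0<f<1}\ \liminf_{n\to\infty}\frac1n\log\min_\Pi\frac{C_f(V_n;\Pi/\operatorname{tr}\Pi)}{\operatorname{tr}\Pi\cdot\dim E_n}.$$
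The subspace may be entangled across sites and may depend on $V_n$.

**Theorem 7.** *Let $r>2\log d_A$.*

*(a) A dynamics that obeys the constraints on every full-rank input has $\kappa_*\le\max_{\mathcal N\in\mathscr C}S(\mathcal N)$.*

*(b) For each channel $\mathcal N$ there is a dynamics with $\bar{\mathcal N}_n\to\mathcal N$ on every full-rank input and $\kappa_*=S(\mathcal N)$.*

Thus the thermal channels of [1] are exactly the channels in $\mathscr C$ that can be realized with the largest value of $\kappa_*$.

*Proof of (a).* Fix a full-rank $\sigma$ and $\delta>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sigma_n$, followed by a zero. Let $\Pi_p$ project onto the first $p$ eigenvectors. Then $\sigma_n$ is the convex combination
$$\sigma_n=\sum_pw_p\,\Pi_p/p,\qquad w_p=p(\lambda_p-\lambda_{p+1}).$$
For $p_0=e^{n(S(\sigma)-\delta)}$, the law of large numbers gives $\sum_{p\le p_0}w_p\le\sum_{p\le p_0}\lambda_p\to0$.

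By (2), the square root of the fidelity is convex in the input. For large $n$, a circuit with fidelity $f$ on $\sigma_n$ therefore has fidelity at least $f/4$ on some $\Pi_p/p$ with $p>p_0$. Letting $\delta\to0$ and using Theorem 3, we find
$$\kappa_*\le\kappa(\sigma)-S(\sigma)-r\le\max_{\mathcal N\in\mathscr C}S_\sigma(\mathcal N).$$
Take the infimum over full-rank $\sigma$, and use continuity and (1). ∎

Part (b) is proved in Appendix B.

## VI. Interacting constraints on a lattice

Now let the $n$ sites form growing cubes in $\mathbb Z^D$, and fix a full-rank $\sigma$. Let $H^1,\dots,H^J$ be observables on finitely many sites of the $BR$ lattice. They may encode two-time correlations between different sites. A dynamics obeys these constraints if the expectation of $H^j$ in $|V_n\sigma_n^{1/2}\rangle\!\rangle$, averaged over translates, tends to $q_j$.

Let $\mathfrak S$ be the set of translation-invariant states $\omega$ on the infinite $BR$ lattice such that
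$$\omega_R=(\sigma^t)^{\otimes\mathbb Z^D},\qquad\omega(H^j)=q_j,\qquad s(\omega_B)+r\ge S(\sigma).$$
Here $s$ is the mean entropy. It is upper semicontinuous, and
$$s(\omega)=\lim_\ell S(\omega_\ell)/\ell^D=\inf_\ell S(\omega_\ell)/\ell^D,$$
where $\omega_\ell$ is the marginal on a cube of side $\ell$ [24]. In particular $\mathfrak S$ is compact, and $s$ attains its maximum on it if it is nonempty.

**Theorem 8.** *A dynamics obeying the constraints exists if and only if $\mathfrak S\neq\emptyset$. In that case the largest value of $\kappa(\sigma)$ is $r+\max_{\mathfrak S}s$. For a dynamics attaining it, every weak limit point of the translation-averaged state maximizes $s$ over $\mathfrak S$.*

*Proof.* Let $\omega$ be a limit point for a dynamics obeying the constraints. Tile the system by cubes of side $\ell$, leaving $o(n)$ boundary sites. Apply Theorem 2 with the cubes as sites, average over the $\ell^D$ shifts of the tiling, and use concavity. This gives $\kappa(\sigma)\le r+S(\omega_\ell)/\ell^D$. Subadditivity gives $S(\sigma)\le r+S((\omega_B)_\ell)/\ell^D$ in the same way. Letting $\ell\to\infty$ shows that $\omega\in\mathfrak S$ and $\kappa(\sigma)\le r+s(\omega)$.

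Conversely, let $\omega\in\mathfrak S$. The condition on $\omega_R$ means that $\omega_\ell=\mathcal N_\ell(\sigma_{AR}^{\otimes\ell^D})$ for a channel $\mathcal N_\ell$. Its output entropy is at least $\ell^Ds(\omega_B)$. So Theorem 4 applies with cubes as sites, constraint set $\{\mathcal N_\ell\}$ and bath rate $\ell^Dr$. Move the inputs of leftover sites to the bath and give those sites fixed outputs.

The resulting exponent is at least $r+s(\omega)$. Only observables straddling two cubes can violate the constraints, and they contribute $O(1/\ell)$. Hence, for each $\ell$ and all large $n$, the constraints and the bath rate hold within $O(1/\ell)$, and
$$\tfrac1n\log C_{1/\ell}\ge r+s(\omega)-1/\ell .$$
Letting $\ell$ grow slowly enough with $n$ completes the proof. ∎

## VII. Examples

***Channels that retain their input.*** Take qubits and $\sigma=\pi$. Require entanglement fidelity at least $1-p$, with $p\le3/4$. By the quantum Fano inequality, the maximizer is the depolarizing channel with error probability $p$. It is unital, so the second law imposes no further condition. With $o(n)$ ancillas,
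$$\kappa_{\max}=h(p)+p\log3,$$
where $h$ is the binary entropy. This gives the exact trade-off between local memory and complexity. It reaches the generic value $\log4$ at $p=3/4$.

***Average energy conservation.*** Take a qutrit with $H=\operatorname{diag}(-1,0,1)$, and require $\mathcal N^\dagger(H)=H$. Let $\sigma=\operatorname{diag}(a,1-2a,a)$ with $0<a<1/2$. Dephasing the input and output preserves the constraint and lowers neither $S(\mathcal N(\sigma))$ nor $S_\sigma(\mathcal N)$. So the maximizer is classical. It must fix the two extreme levels and send the middle level to $\operatorname{diag}(t,1-2t,t)$.

The thermal channel of [1, Sec. IV B] has $t=1/3$. For general $t$, the output has the same form as $\sigma$, with $a$ replaced by $a+(1-2a)t$. If $a\ge1/3$, every $t>0$ lowers the entropy. On these inputs, therefore, no closed-system dynamics has that thermal channel as its limiting local channel. Maximally complex closed dynamics instead gives $t=0$, which is complete dephasing.

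## VIII. Discussion

For full-rank i.i.d. inputs, the maximum channel entropy principle follows from maximal circuit complexity, once the second law is added to the constraints. The result applies to individual isometries. Any local deviation from the maximizer lowers the complexity by an exponential factor.

The results have three limits. First, maximal complexity is exponential in $n$ whenever $\kappa_{\max}>0$, as it is for the random states in canonical typicality. We do not show that any given Hamiltonian evolution attains it. Second, Theorem 6 counts distinguishable dynamics. It does not treat the conditioned Haar measure suggested in [1]. Third, Theorem 2 uses product inputs, although Proposition 1 does not need them.

Extending the principle to interacting Gibbs inputs is a natural next step. Another is to find the complexity exponent of ancilla-free unitaries on the maximally mixed input.

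## Appendix A: Proof of Proposition 1

Pad the sites with zeros so that inputs and outputs occupy identical qubit registers. The hypothesis on $X$ always holds with $\theta$ maximally mixed and $K=d^{2n}$, so we may assume $K\le d^{2n}$. The hypothesis on $\sigma$ implies $M\le2d^ne^\Delta$. Put
$$\Lambda=e^\Delta/\epsilon^2,\qquad t=\sqrt M/\Lambda,\qquad p=|\langle\!\langle V\sigma^{1/2}|X\rangle\!\rangle| .$$

Let $\mathfrak B(g)$ be the closed convex hull of the operators of cost $g$. Using fresh ancillas, we have $\mathfrak B(g)\mathfrak B(g')\subseteq\mathfrak B(g+g')$. Adjoints and controlled versions of elements of $\mathfrak B(g)$ lie in $\mathfrak B(O(g))$. The overlap to be bounded is a convex function of $W$. It therefore suffices to find $W\in\mathfrak B(g)$ with the stated overlap and the stated $g$.

***Step 1: Projections.*** Let $\theta_A=\theta_R^t$. Write $\{\cdot\}$ for a spectral projector. There is a projector $Q$ of cost $\operatorname{poly}(n)$ with
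$$\{\theta_B\le\Lambda/M\}\le Q\le\{\theta_B\le e\Lambda/M\}.$$
To build it, work in the product eigenbasis. Round each local negative log-eigenvalue up to a multiple of $1/n$, cap it at $O(n)$, and compare the sum with $\log(M/\Lambda)$. Define $\Pi$ from $\theta_A$ in the same way.

Both $\mathbb 1-Q$ and $\mathbb 1-\Pi$ have rank at most $M/\Lambda$. Any $M/\Lambda$ eigenvalues of $\sigma$ sum to at most $e^\Delta/\Lambda+\epsilon^2=2\epsilon^2$. Hence
$$\|(\mathbb 1-Q)V\sigma^{1/2}\|_2\le\sqrt2\epsilon,\qquad\|\sigma^{1/2}(\mathbb 1-\Pi)\|_2\le\sqrt2\epsilon.\tag{A1}$$

Let $Y=QX\Pi$, with polar decomposition $Y=U|Y|$. By (A1), $|\operatorname{tr}(\sigma^{1/2}V^\dagger Y)|\ge p-3\epsilon$. Cauchy–Schwarz gives
$$|\operatorname{tr}(\sigma^{1/2}V^\dagger Y)|^2\le\big\|\sigma^{1/4}V^\dagger U|Y|^{1/2}\big\|_2^2\ \big\||Y|^{1/2}\sigma^{1/4}\big\|_2^2 .$$
The first factor equals $\operatorname{tr}(V\sigma^{1/2}V^\dagger\,U|Y|U^\dagger)\le1$. Therefore
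$$\operatorname{tr}(\sigma^{1/2}|Y|)\ge p^2-6\epsilon.\tag{A2}$$

***Step 2: An average of tensor products.*** Write $|X\rangle\!\rangle=\theta^{1/2}|c\rangle$ with $\|c\|^2\le K$. Split the sites into $L\le\lceil\sqrt n\rceil$ groups of at most $\lceil\sqrt n\rceil$ sites.

In the $BR$ space of group $b$, of dimension $d_b$, choose $\omega_b$ uniformly on the sphere of radius $\sqrt{d_b}$. With $\mathsf F$ the swap,
$$\mathbb E|\omega_b\rangle\langle\omega_b|=\mathbb 1,\qquad\mathbb E(|\omega_b\rangle\langle\omega_b|)^{\otimes2}=\frac{d_b}{d_b+1}(\mathbb 1+\mathsf F)\le2 .$$
Choose these vectors independently, and set
$$\omega=\bigotimes_b\omega_b,\qquad|X_\omega\rangle\!\rangle=\langle\omega|c\rangle\,\theta^{1/2}|\omega\rangle .$$
Then $X_\omega$ is a tensor product over the groups, $\mathbb EX_\omega=X$, and $\mathbb E|X_\omega\rangle\!\rangle\langle\!\langle X_\omega|\le2^LK\theta$. Partial traces give
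$$\mathbb EX_\omega X_\omega^\dagger\le2^LK\theta_B,\qquad\mathbb EX_\omega^\dagger X_\omega\le2^LK\theta_A.\tag{A3}$$

Add a flag qubit that distinguishes input from output, and define
$$H_\omega=\begin{pmatrix}0&X_\omega^\dagger\\X_\omega&0\end{pmatrix},\qquad P=\Pi\oplus Q,\qquad H=P(\mathbb EH_\omega)P=\begin{pmatrix}0&Y^\dagger\\Y&0\end{pmatrix}.$$
By (A3) and $(\mathbb EH_\omega)^2\le\mathbb EH_\omega^2$,
$$\|H\|^2\le\|P(\mathbb EH_\omega^2)P\|\le w:=e\,2^LK\Lambda/M.\tag{A4}$$

Each $H_\omega$ is easy to exponentiate. A singular value decomposition of $X_\omega$ is a tensor product of decompositions within the groups. Flag-controlled unitaries on the groups thus reduce $e^{i\tau H_\omega}$ to a rotation of the flag qubit. The angle is a scalar times a product of $L$ table entries, and is at most $e^{O(n)}$ for $|\tau|\le t$. Reversible table lookup and arithmetic implement $e^{i\tau H_\omega}$ to error $\eta$ at cost $e^{O(\sqrt n)}\operatorname{poly}(\log(2/\eta))$.

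***Step 3: The product formula.*** We have $|e^{ix}-1-ix|\le x^2/2$. Cauchy–Schwarz in the spectral measure, together with (A4), gives
$$\|\mathbb E\,Pe^{i\tau H_\omega}P-P-i\tau H\|\le\tau^2w/2 .$$
The same bound holds with $Pe^{i\tau H}$ in place of the expectation. Both are contractions, so telescoping gives
$$\big\|(\mathbb E\,Pe^{itH_\omega/T}P)^T-Pe^{itH}\big\|\le t^2w/T\le e\,2^LK/T .$$
The input size $M$ has cancelled.

Let $N$ be the least power of two with $N\ge\Lambda^2$. Take $T=\lceil2^LKN/\epsilon\rceil$ and $\eta=\epsilon/(NT)$. Then $Pe^{itH}$ lies within $O(\epsilon/N)$ of $\mathfrak B(g_0)$, where $g_0=Ke^{O(\Delta+\sqrt n)}\epsilon^{-O(1)}$.

***Step 4: The polar factor.*** On the range of $P$, run phase estimation for $e^{itH}$ with $N$ outcomes. Multiply by $+1$ for an estimate in $(0,\pi)$, by $-1$ for one in $(-\pi,0)$, and by $0$ otherwise. Then undo the phase estimation and postselect its register.

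This applies $u(tH)$, where $u(x)$ is the expected multiplier at true phase $x$. The function $u$ is odd and $|u|\le1$. An outcome at angular distance $z$ from $x$ has probability at most $\pi^2/(Nz)^2$. Summing this bound gives
$$1-u(x)\le c_0/(Nx)\qquad(0<x\le1)$$
for an absolute constant $c_0$.

The procedure makes at most $2N$ controlled calls to $Pe^{\pm itH}$. Since $u$ is odd, the lower left block of $u(tH)$ is $W_0=U\,u(t|Y|)$. So $W_0$ lies within $O(\epsilon)$ of $\mathfrak B(g)$, with $g=Ke^{O(\Delta+\sqrt n)}\epsilon^{-O(1)}$.

It remains to bound its overlap. Since $W_0=QW_0$, (A1) gives
$$\operatorname{Re}\langle\!\langle W_0\sigma^{1/2}|X\rangle\!\rangle\ge\operatorname{tr}(\sigma^{1/2}|Y|)-\operatorname{tr}(\sigma^{1/2}\xi(|Y|))-\sqrt2\epsilon,$$
where $\xi(s)=s(1-u(ts))$. Considering $ts\le1$ and $ts>1$ separately, we have
$$0\le\xi(s)\le\min\{2s,\ c_0/(Nt)+2ts^2\}.$$

Let $\Gamma$ be the spectral projector of $\sigma$ for $[e^{-\Delta}/M,e^\Delta/M]$. By the first bound on $\xi$ and Cauchy–Schwarz, $\sigma^{1/2}(\mathbb 1-\Gamma)$ contributes at most $2\epsilon$ to $\operatorname{tr}(\sigma^{1/2}\xi(|Y|))$. For the rest, use $\operatorname{tr}(\sigma^{1/2}\Gamma)\le\sqrt{Me^\Delta}$ and $\|\sigma^{1/2}\Gamma\|\le\sqrt{e^\Delta/M}$. Its contribution is at most
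$$\frac{c_0\sqrt{Me^\Delta}}{Nt}+2t\sqrt{e^\Delta/M}\le(c_0+2)\epsilon^2 .$$
With (A2), the overlap is at least $p^2-O(\epsilon)$. ∎

## Appendix B: Construction of maximally complex dynamics

### 1. Elements of Schur–Weyl duality

On $\ell$ copies of a fixed system, let $\Pi^\lambda$ project onto the Schur–Weyl block $\mathcal Q_\lambda\otimes\mathcal P_\lambda$, and put $\bar\lambda=\lambda/\ell$. The number of blocks and $\dim\mathcal Q_\lambda$ are at most $\operatorname{poly}(\ell)$. Moreover [25, 26],
$$\frac{e^{\ell S(\bar\lambda)}}{\operatorname{poly}(\ell)}\le\dim\mathcal P_\lambda\le e^{\ell S(\bar\lambda)},\qquad\operatorname{tr}(\Pi^\lambda\tau^{\otimes\ell})\le\operatorname{poly}(\ell)\,e^{-\ell D(\bar\lambda\|\operatorname{spec}\tau)} .$$
Let $\Pi^{\le s}$ and $\Pi^{\ge s}$ sum the blocks with $S(\bar\lambda)\le s$ and $S(\bar\lambda)\ge s$. Three facts follow.

- **(S1)** $\operatorname{tr}\Pi^{\le s}\le\operatorname{poly}(\ell)e^{\ell s}$.
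- **(S2)** A permutation-invariant $Z\ge0$ supported in $\Pi^{\ge s}$ has $\|Z\|\le\operatorname{poly}(\ell)e^{-\ell s}\operatorname{tr}Z$.
- **(S3)** Given $\epsilon_\ell\to0$, there is $\eta_\ell\to0$ such that $\Pi^{\le S(\tau)+\eta_\ell}$ and $\Pi^{\ge S(\tau)-\eta_\ell}$ accept $\tau'^{\otimes\ell}$ with probability $1-o(1)$, uniformly over $\|\tau-\tau'\|_1\le2\epsilon_\ell$.

We also use the de Finetti state $\zeta$ on $A^{\otimes n}$. It satisfies $\sigma_n\le\operatorname{poly}(n)\,\zeta$ for all $\sigma$ [27].

### 2. A truncated map that adapts to its input

Let $m=\lceil\sqrt n\rceil$ and $\ell=n-m$. Measure the first $m$ sites with a fixed informationally complete POVM and keep only the empirical frequencies. This is a POVM $\{M_a\}$ with $\operatorname{poly}(n)$ outcomes and estimates $\hat\sigma_a$.

Put $\epsilon=m^{-1/4}$. Call $a$ *good for $\sigma$* if $\|\hat\sigma_a-\sigma\|_1\le\epsilon$. By Chebyshev's inequality, the outcome is good with probability $1-o(1)$.

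For each $a$, maximize $S(\mathcal N(\tau_{AR}))$ over the compact set
$$\{(\tau,\mathcal N):\ \|\tau-\hat\sigma_a\|_1\le\epsilon,\ \ \mathcal N\in\mathscr C,\ \ S(\mathcal N(\tau))+r\ge S(\tau)\}.$$
Omit $a$ if this set is empty. Otherwise call a maximizer $(\tau_a,\mathcal N_a)$ and the maximum $s_a$. Let $J_a:A\to BF$ be a Stinespring isometry of $\mathcal N_a$, with $d_F=d_Ad_B$. With $\eta$ from (S3), define
$$\tilde J_a=\big(\Pi_B^{\ge S(\mathcal N_a(\tau_a))-\eta}\otimes\Pi_F^{\ge s_a-\eta}\big)\,J_a^{\otimes\ell}\,\Pi_A^{\le S(\tau_a)+\eta},$$
$$\Omega_a=\big[\operatorname{tr}(M_a\,\cdot)\,\pi_B^{\otimes m}\big]\otimes\operatorname{tr}_F[\tilde J_a\cdot\tilde J_a^\dagger],\qquad\Omega=\sum_a\Omega_a .$$
The map $\Omega$ is completely positive and trace nonincreasing.

**Lemma 9.** *Uniformly in $a$ and $\sigma$,*
$$\|\Omega(\mathbb 1)\|\le e^{nr+o(n)},\qquad\|\Omega_a(\sigma_{AR}^{\otimes n})\|\le e^{-ns_a+o(n)},\qquad\|\Omega_a(\Phi^{\otimes n})\|\le e^{-nS(\mathcal N_a)+o(n)} .$$
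*If $\sigma$ is admissible, then every good $a$ is retained and has $s_a\ge S(\rho_*)$, and $\sum_{a\text{ good}}\operatorname{tr}\Omega_a(\sigma_n)\to1$. The averaged single-site marginal of $\Omega(\sigma_{AR}^{\otimes n})$ approaches $\{\mathcal N(\sigma_{AR}):\mathcal N\in\mathscr C\}$.*

*Proof.* The first $m$ sites and the sum over $a$ contribute factors $e^{o(n)}$. The operator $\tilde J_a\tilde J_a^\dagger$ is permutation invariant. By (S1), its trace is at most $e^{\ell S(\tau_a)+o(n)}$. Applying (S2) to its $B$ marginal gives the first bound.

The $BR$ and $F$ marginals of a vector on $BFR$ have the same norm. Applying (S2) to the $F$ marginal of $|\tilde J_a\sigma_\ell^{1/2}\rangle\!\rangle$ gives the second bound. Doing the same for $|\tilde J_a\rangle\!\rangle$ gives the third, because $s_a-S(\tau_a)\ge S(\mathcal N_a)$.

If $a$ is good for an admissible $\sigma$, then $(\sigma,\mathcal T_r^\sigma)$ lies in the set defining $s_a$. So $s_a\ge S(\rho_*)$ and $\|\tau_a-\sigma\|_1\le2\epsilon$. The outputs of $J_a$ on $\tau_a$ and $\sigma$ are equally close, and the $F$ output on $\tau_a$ has entropy $s_a$. Applying (S3) to the three projectors gives
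$$\|(\tilde J_a-J_a^{\otimes\ell})\sigma_\ell^{1/2}\|_2=o(1)$$
uniformly over good $a$. The remaining claims follow from $m=o(n)$ and the convexity of $\mathscr C$. ∎

### 3. Proof of Theorem 4

Let $d_E$ be the least power of two exceeding $e^{\sqrt n}\max\{e^{nr},\|\Omega(\mathbb 1)\|\}$. The bath consists of a register of dimension $d_E$ and $O(\log n)$ qubits that hold $a$. It has rate $r$.

Let $K_{aj}$ be Kraus operators of $\Omega_a$, and let $z_{aej}$ be independent standard complex Gaussians. Set
$$G_a=\frac1{\sqrt{d_E}}\sum_{e=1}^{d_E}\sum_jz_{aej}\,K_{aj}\otimes|e\rangle|a\rangle,\qquad G=\sum_aG_a .$$
The output dimension is at least $d_A^n$, so there is an isometry $V$ with $G=V|G|$.

***The constraints.*** For Hermitian $O$ on $B^{\otimes n}$ with $\|O\|\le1$, put $Z_{a,O}=G_a^\dagger OG_a-\Omega_a^\dagger(O)$. Wick's formula gives
$$\mathbb EZ_{a,O}=0,\qquad\mathbb EZ_{a,O}^2=\frac1{d_E}\Omega_a^\dagger\big(O\,\Omega_a(\mathbb 1)\,O\big)\le e^{-\sqrt n}\,\mathbb 1.\tag{B1}$$
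Let $O$ range over $\mathbb 1$ and a fixed Hermitian basis on each site. By Markov's inequality, the following event $\mathcal E$ has probability $1-o(1)$:
$$\operatorname{tr}(\zeta Z_{a,O}^2)\le e^{-\sqrt n/2}\ \text{ for all }a,O,\qquad\|G\|_2^2\le n\,d_A^n .$$

On $\mathcal E$, we have $\|Z_{a,O}\sigma_n^{1/2}\|_2\le\operatorname{poly}(n)e^{-\sqrt n/4}$ for every $\sigma$ at once. The $G_a$ carry orthogonal labels, so $G^\dagger OG=\sum_aG_a^\dagger OG_a$. For any $O'$ on the reference,
$$|\operatorname{tr}(\sigma_n^{1/2}Z_{a,O}\sigma_n^{1/2}O'^{\,t})|\le\|O'\|\,\|Z_{a,O}\sigma_n^{1/2}\|_2 .$$
So the single-site $BR$ marginals of $|G\sigma_n^{1/2}\rangle\!\rangle$ and $\Omega(\sigma_{AR}^{\otimes n})$ agree up to $o(1)$.

For admissible $\sigma$, the inequality $|1-x|\le|1-x^2|$ for $x\ge0$ and Lemma 9 give
$$\|(V-G)\sigma_n^{1/2}\|_2\le\|(\mathbb 1-G^\dagger G)\sigma_n^{1/2}\|_2\le\sqrt{1-\operatorname{tr}\Omega(\sigma_n)}+o(1)=o(1).$$
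By Lemma 9, $V$ obeys the constraints on $\sigma$. The terms with $a$ not good have total squared norm $o(1)$ on this input. Hence, uniformly on $\mathcal E$,
$$\Big\|\Big(V-\sum_{a\text{ good}}G_a\Big)\sigma_n^{1/2}\Big\|_2=o(1).\tag{B2}$$

***The complexity.*** For fixed $\sigma$, the vector $x_a=|G_a\sigma_n^{1/2}\rangle\!\rangle$ is a centered complex Gaussian. By Lemma 9, its covariance has norm at most a number $\mu_a=e^{-n(r+s_a)+o(n)}$ that does not depend on $\sigma$.

For a unit vector $\psi$, the variable $|\langle\psi|x_a\rangle|^2$ is exponentially distributed with mean at most $\mu_a$. By convexity, every state $\omega$ therefore satisfies $\mathbb E\exp(\langle x_a|\omega|x_a\rangle/2\mu_a)\le2$. Thus
$$\Pr\big[\langle x_a|\omega|x_a\rangle\ge e^{-\sqrt n}\big]\le2\exp\big(-e^{-\sqrt n}/2\mu_a\big).\tag{B3}$$

Put $g_a=e^{-2\sqrt n}/\mu_a$, and consider those $a$ with $g_a\ge1$. Apply (B3) to $\omega=\mathcal W(\sigma_{AR}^{\otimes n})$. Let $\mathcal W$ range over the net of circuits with at most $g_a$ gates. Let $\sigma^{1/2}$ range over an $(e^{-n^2}/n)$-net, which has size $e^{O(n^2)}$.

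There are $\exp(g_a\operatorname{poly}(n))$ pairs, and each fails with probability at most $2\exp(-g_ae^{\sqrt n}/2)$. So, with probability $1-o(1)$, no pair fails for any $a$. The bound on $\|G\|_2$ extends this from the nets to all such circuits and all $\sigma$:
$$\langle x_a|\mathcal W(\sigma_{AR}^{\otimes n})|x_a\rangle\le2e^{-\sqrt n}.\tag{B4}$$

For each large $n$, fix a realization satisfying $\mathcal E$ and (B4). Let $\sigma$ be admissible. If $\kappa_{\max}(\sigma)=0$, no lower bound is needed. Otherwise every good $a$ has $g_a\ge e^{n\kappa_{\max}(\sigma)-o(n)}\geq 1$. By (B2), (B4) and the triangle inequality, a circuit with at most $\min_{a\text{ good}}g_a$ gates has
$$\sqrt{F_{\sigma_n}(\mathcal W,V)}\le o(1)+\operatorname{poly}(n)\,e^{-\sqrt n/2}=o(1).$$
Hence $\kappa(\sigma)\ge\kappa_{\max}(\sigma)$. Theorem 3 gives equality. ∎

### 4. Proof of Corollary 5

We may assume $d_A\ge2$. Let $(V_n)$ be the dynamics of Theorem 4. Choose $1\le b=o(n)$ that bounds the number of bath qubits of $V_{n'}$ for all $n'\le n$. Set $u=\lceil\sqrt{nb}\rceil$ and $n'=n-u$.

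Since $b/u\to0$, (S1) gives $s=\log d_A-o(1)$ such that $\Pi^{\le s}$ on $u$ sites has rank at most $d_A^{u-b}$. Let $Z$ be a unitary on these sites that maps the range of $\Pi^{\le s}$ into $A^{\otimes(u-b)}\otimes|0\rangle^{\otimes b}$. Store the bath qubits in those $b$ sites, extend $V_{n'}$ to a unitary $\tilde V$ on $n'+b$ sites, and put $U_n=\tilde VZ$.

If $\sigma\ne\pi$, then $\Pi^{\le s}$ accepts $\sigma^{\otimes u}$ with probability $1-o(1)$. Thus
$$\big\||U_n\sigma_n^{1/2}\rangle\!\rangle-|V_{n'}\sigma_{n'}^{1/2}\rangle\!\rangle\otimes|\psi\rangle\big\|\to0$$
for a unit vector $\psi$ on the remaining systems. Since $u=o(n)$, the constraints carry over.

A circuit for $U_n$ gives one for $V_{n'}$: prepare the $u$ extra inputs, run it, and discard the extra outputs. This adds $O(n)$ gates and loses only $o(1)$ fidelity. So the lower bound on $\kappa$ carries over too, and Theorem 3 gives equality. ∎

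### 5. The family in Theorem 6(a)

Fix $\sigma$. For any fixed isometry $V'$, apply (B3) to the pure state $|V'\sigma_n^{1/2}\rangle\!\rangle$. With (B2), this gives a sequence $\beta_n\to0$, independent of $V'$, such that
$$\Pr\big[\mathcal E\text{ and }|\operatorname{tr}(\sigma_nV'^\dagger V)|>\beta_n\big]\le\exp(-e^{n\kappa_{\max}-o(n)}).$$
Take a maximal set of realizations in $\mathcal E$ with pairwise overlaps at most $\beta_n$. It is finite by compactness, and it is a distinguishable family. Every realization in $\mathcal E$ has overlap above $\beta_n$ with one of its members. Since $\Pr[\mathcal E]\to1$, the union bound shows that the set has at least $\exp(e^{n\kappa_{\max}-o(n)})$ members. ∎

### 6. Proof of Theorem 7(b)

Build $\Omega$ with $\mathscr C=\{\mathcal N\}$. Every full-rank input is admissible. Make $\Omega$ trace preserving by adding the map
$$\operatorname{tr}[(\mathbb 1-\Omega^\dagger(\mathbb 1))\,\cdot\,]\ \pi_B^{\otimes n}.$$
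This map has weight $o(1)$ on each full-rank i.i.d. input, and its Choi norm is at most $d_B^{-n}\le e^{-nS(\mathcal N)}$. By Lemma 9, the completed channel, still called $\Omega$, has Choi norm at most $\mu=e^{-nS(\mathcal N)+o(n)}$. This bound is a version of the equipartition property of [6].

Let $K_j$ be its Kraus operators and let $d_E$ be the least power of two exceeding $e^{nr}$. Set
$$G=d_E^{-1/2}\sum_{e,j}z_{ej}K_j\otimes|e\rangle=V|G| .$$
The identity in (B1) gives, for Hermitian $O$ with $\|O\|\le1$,
$$\mathbb E\|G^\dagger OG-\Omega^\dagger(O)\|_2^2\le d_A^{2n}/d_E .$$
This is exponentially small. With probability $1-o(1)$, it follows that $\|V-G\|=o(1)$ and that $\bar{\mathcal N}_n$ is within $o(1)$ of $\mathcal N$ on each full-rank input.

Fix a circuit $\mathcal W$ and a rank $p$. Consider the seminorm
$$\varphi(G)=\max_{\operatorname{rank}\Pi=p}\frac1p\Big(\sum_j|\operatorname{tr}(\Pi G^\dagger W_j)|^2\Big)^{1/2}.$$
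Cauchy–Schwarz gives
$$\mathbb E\varphi(G)^2\le\operatorname{tr}[\mathcal W(\mathbb 1)\,\mathbb EGG^\dagger]\le d_A^{2n}/d_E .$$
By (2), we also have $\varphi(G)^2\le\|G\|_2^2/p\le\mu\|z\|^2/(p\,d_E)$. So $\varphi$ is Lipschitz in $z$, and Gaussian concentration [28] gives
$$\Pr[\varphi(G)\ge\mathbb E\varphi(G)+1/n]\le\exp\big(-p\,d_E/(n^2\mu)\big).$$

The ratio $d_E/\mu$ is exponentially large, because $S(\mathcal N)\ge-\log d_A$. Take a union bound over all $p\le d_A^n$ and over the nets of circuits with at most $e^{-\sqrt n}p\,d_E/\mu$ gates. Since $\varphi(V-G)\le\|V-G\|$, with probability $1-o(1)$ every such circuit has fidelity $o(1)$ with $V$ on every $p$-dimensional subspace.

Fixing such a realization for each $n$ gives $\kappa_*\ge S(\mathcal N)$. Part (a), applied to $\mathscr C=\{\mathcal N\}$, gives equality. ∎

## References

1. P. Faist and S. Khatri, *Maximum channel entropy principle and microcanonical channels*, arXiv:2508.03994.
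2. P. Faist and S. Khatri, *Thermalization with partial information*, arXiv:2508.03993.
3. S. Das and U. Sen, arXiv:2506.24079.
4. S. Popescu, A. J. Short and A. Winter, Nat. Phys. **2**, 754 (2006).
5. S. Goldstein, J. L. Lebowitz, R. Tumulka and N. Zanghì, Phys. Rev. Lett. **96**, 050403 (2006).
6. G. Gour and M. M. Wilde, Phys. Rev. Research **3**, 023096 (2021).
7. T. Cooney, M. Mosonyi and M. M. Wilde, Commun. Math. Phys. **344**, 797 (2016).
8. M. A. Nielsen et al., Phys. Rev. A **67**, 052301 (2003).
9. T. Van Vu and K. Saito, *Geometric complexity in thermodynamics*, arXiv:2604.27858.
10. A. R. Brown and L. Susskind, Phys. Rev. D **97**, 086015 (2018).
11. F. G. S. L. Brandão, W. Chemissany, N. Hunter-Jones, R. Kueng and J. Preskill, PRX Quantum **2**, 030316 (2021).
12. W. Lee, S. Pilatowsky-Cameo and S. Choi, *Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics*, arXiv:2609.26885.
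13. R. Iten, R. Colbeck, I. Kukuljan, J. Home and M. Christandl, Phys. Rev. A **93**, 032318 (2016).
14. B. Schumacher, Phys. Rev. A **51**, 2738 (1995).
15. T. Utsumi, Y. Nakata, Q. Wang and R. Takagi, *Quantum algorithms for Uhlmann transformation*, arXiv:2509.03619.
16. E. Campbell, Phys. Rev. Lett. **123**, 070503 (2019).
17. C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp, PRX Quantum **2**, 040305 (2021).
18. S. Lloyd et al., *Quantum polar decomposition algorithm*, arXiv:2006.00841.
19. H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).
20. J. A. Smolin, F. Verstraete and A. Winter, Phys. Rev. A **72**, 052317 (2005).
21. E. Knill, *Approximation by quantum circuits*, arXiv:quant-ph/9508006.
22. P. Faist, M. Berta and F. G. S. L. Brandão, Commun. Math. Phys. **384**, 1709 (2021).
23. U. Haagerup and M. Musat, Commun. Math. Phys. **303**, 555 (2011).
24. O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2* (Springer, 1997), Sec. 6.2.
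25. M. Keyl and R. F. Werner, Phys. Rev. A **64**, 052311 (2001).
26. M. Christandl and G. Mitchison, Commun. Math. Phys. **261**, 789 (2006).
27. M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
28. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
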